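# Optimal and dimension-free weak distillation of quantum resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak distillation draws samples from a state $\rho=c_+\sigma_+-c_-\sigma_-$ using copies of $\sigma_\pm$. The cost bound of Onishi, Hahn, and Takagi is exponential in the Rényi-$\frac12$ entropy of the measurement outcomes of $\sigma_-$, which can be maximal even when $\sigma_-$ is pure. We prove a family of bounds, one for each partition of the outcomes, together with lower bounds that match them without logarithmic losses. The finest partition needs only single-copy measurements. It smooths the entropy and reduces the dependence on the failure probability $\delta$ from $1/\delta$ to $\log(1/\delta)$, while the cost stays proportional to the negativity. The coarsest partition uses joint operations. For states of rank $r$ and error $\epsilon$, it gives the optimal dimension-free cost $\Theta(c_-(c_++c_-)r^2/\epsilon^2)$. With no assumption on the rank, we bound the cost by the quantum Rényi-$\frac12$ entropy of $\sigma_-$, with the best possible exponent. No single-copy protocol has a dimension-free cost.

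---

A quasi-probability decomposition writes an unavailable state as a signed combination of available ones. Such decompositions underlie probabilistic error cancellation [1] and virtual resource distillation [2], which return expectation values. Obtaining samples is harder. Liu and Cai [3] did so by estimating the whole output distribution. Onishi, Hahn, and Takagi [4] named the general task *weak distillation* and solved it by rejection sampling with learned acceptance ratios, at a cost proportional to the negativity.

Their work leaves three issues open. First, they obtain either proportionality to the negativity or a logarithmic dependence on the failure probability, but not both. Second, they give no lower bound, and they pose the tightening of their bounds as a problem. Third, their protocol learns one ratio per outcome, so its cost is exponential in the number of qubits for spread-out distributions, however simple the states are.

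Joint operations remove the dimension from several other tasks. Examples are density-matrix exponentiation [5,6], the recovery of a pure state from noisy copies [7], and other tasks with quantum outputs [8]. Random purification [9,10] has led to dimension-free estimates of unitarily invariant properties of low-rank states [11]. These results do not determine the cost of weak distillation, where the target may be mixed and the output depends on the basis.

Here we address all three issues. We learn a matrix-valued acceptance ratio on a purifying register, and we prove that the resulting cost is optimal among all quantum protocols. A second protocol removes the need for a bound on the rank.

***Preliminaries.—*** Let $\rho=c_+\sigma_+-c_-\sigma_-$ be a finite-dimensional state, where $\sigma_\pm$ are states, $c_\pm\ge0$, and $c_+-c_-=1$. Write $\gamma=c_++c_-$, $p_x=\langle x|\rho|x\rangle$, and $p^\pm_x=\langle x|\sigma_\pm|x\rangle$. Throughout, $0<\epsilon,\delta\le1/2$.

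A protocol consumes at most $N$ copies of $\sigma_\pm$ and either returns samples or aborts. It knows $c_\pm$ and upper bounds on the ranks and entropies that appear in its cost, but it does not know the states.

A protocol has *accuracy $(\epsilon,\delta)$* if there is a random distribution $\tilde p$ with two properties:

- Given $\tilde p$ and no abort, the outputs are independent samples from $\tilde p$.
- With probability at least $1-\delta$, there is no abort and $d_{\rm tv}(p,\tilde p)\le\epsilon$.

The main theorem of Ref. [4] provides one sample with this accuracy at cost

$$
8c_-\gamma\Big(\frac{1+\epsilon}{\epsilon}\Big)^2\Big(2^{\frac12H_{1/2}(p^-)}+\delta_1^{-1/2}\Big)^2+M. \tag{1}
$$

Here $\delta_1<\delta$, the term $M$ counts rejection trials, and $H_{1/2}(w)=2\log_2\sum_x\sqrt{w_x}$.

Our lower bounds concern the *mean error*. This is the total variation distance between $p$ and the unconditional law of one output, with an abort counted as an extra outcome. Accuracy $(\epsilon,\delta)$ implies mean error at most $\epsilon+\delta$.

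Partition the outcomes into blocks $b$, with projectors $P_b$. A decomposition has *profile* $(r_b,w_b)_b$ if the $r_b$ are positive integers and

$$
\operatorname{rank}(P_b\sigma_+P_b)\le r_b,\qquad \operatorname{Tr}(P_b\sigma_-)=w_b .
$$

For $\beta\ge0$, define the following minimum over sets $\mathcal B$ of blocks:

$$
\Xi_\beta=\min\Big\{\sum_{b\in\mathcal B}r_b\sqrt{w_b}\ :\ c_-\sum_{b\notin\mathcal B}w_b\le\beta\Big\}. \tag{2}
$$

When all $r_b=1$, we write $\Xi_\beta^2=2^{H^\beta_{1/2}(w)}$. This defines a smoothed Rényi entropy in the spirit of Ref. [12]. Applying it to the spectrum of $\sigma_-$ defines $S^\beta_{1/2}(\sigma_-)$. Smoothing can only lower these entropies, and the spectrum of a state majorizes its diagonal. Hence both $H^\beta_{1/2}(p^-)$ and $S^\beta_{1/2}(\sigma_-)$ are at most $H_{1/2}(p^-)$.

***Optimal weak distillation.—*** Our main upper bound holds for every partition.

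**Theorem 1.** *There is an absolute constant $C$ such that, for every partition and profile, one sample can be drawn with accuracy $(\epsilon,\delta)$, and also with mean error at most $\epsilon$, using*

$$
N\le1+\frac{C\,c_-\gamma}{\epsilon^2}\Big(\Xi_{\epsilon/C}^2+\log\frac1\delta\Big) \tag{3}
$$

*copies. Drawing $k$ samples adds at most $8\gamma(k-1)$ copies. If the blocks are single outcomes, the protocol uses only single-copy computational-basis measurements and classical processing.*

For single outcomes, the setting is that of Ref. [4], and Eq. (3) becomes

$$
N\le1+\frac{C\,c_-\gamma}{\epsilon^2}\Big(2^{H^{\epsilon/C}_{1/2}(p^-)}+\log\frac1\delta\Big). \tag{4}
$$

Compared with Eq. (1), the entropy is smoothed and $1/\delta$ is replaced by $\log(1/\delta)$. The cost still tends to one as $c_-\to0$. We have not optimized $C$, which is larger than the constant in Eq. (1).

For a single block and $\operatorname{rank}\sigma_+\le r$, the dimension and the outcome entropy both disappear:

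$$
N\le1+\frac{C\,c_-\gamma}{\epsilon^2}\Big(r^2+\log\frac1\delta\Big). \tag{5}
$$

To see the idea, write $c_+\sigma_+=AA^\dagger$ and $c_-\sigma_-=BB^\dagger$, where $A$ and $B$ have $r$ columns. Positivity of $\rho$ gives $B=AW$ for an $r\times r$ contraction $W$, so that $\rho=A(I-WW^\dagger)A^\dagger$. Thus $I-WW^\dagger$ is an acceptance ratio acting on the purifying register. We learn it by least squares. The procedure and its analysis are in Secs. 1 and 2 of the Supplemental Material.

Noisy states often have full rank. The next result, proved in Sec. 3, applies to them as well.

**Theorem 2.** *For every decomposition, there is a protocol that uses*

$$
N\le1+\frac{C\,c_-^2\gamma^4}{\epsilon^5}\,2^{2S^{\epsilon/8}_{1/2}(\sigma_-)}\log\frac1\delta \tag{6}
$$

*copies, where $C$ is an absolute constant. It aborts with probability at most $\delta$, and otherwise outputs a state within trace distance $\epsilon$ of $\rho$. Measuring this state gives a sample with accuracy $(\epsilon,\delta)$.*

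We now turn to the converse, proved in Sec. 4.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $c_->0$, $\epsilon<1/C$, and a profile in which some $w_b$ is zero and $c_-w_b\le c_+r_b^2/2$ for all $b$. Suppose that a protocol with $N\ge1$ copies and arbitrary quantum operations has mean error at most $\epsilon$ on every decomposition with this profile. Assume that either*

1. *all blocks are single outcomes and all $r_b=1$, or*
2. *each block $b$ contains at least $18N^2r_b/\epsilon^3$ outcomes.*

*Then*

$$
N\ge\frac{c_-\gamma}{C\epsilon^2}\,\Xi_{C\epsilon}^2 . \tag{7}
$$

A block of zero weight does not change $\Xi_\beta$. The condition on $w_b$ can fail only if $r_b=1$, $w_b>1/2$, and $c_->1$.

For the mean error, we may take $\delta=1/2$ in Theorem 1. Whenever $c_->\epsilon$, Eqs. (3) and (7) then agree up to absolute constants in the prefactor and in the smoothing parameter. When $c_-\le\epsilon$, one copy suffices. The first case of Theorem 3 therefore shows that the entropy term in Eq. (4) is optimal for each admissible $p^-$ separately.

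In the second case, take $r\ge3$ and two blocks with profile $(r-1,1)$ and $(1,0)$. For $\epsilon<\min\{1,c_-\}/C$, this shows that the optimal cost of mean error $\epsilon$ for states of rank at most $r$ is

$$
\Theta\big(c_-\gamma\,r^2/\epsilon^2\big), \tag{8}
$$

once the dimension exceeds a fixed polynomial in $r$, $\gamma$, and $1/\epsilon$. These instances have $S^0_{1/2}(\sigma_-)\le\log_2r$. The factor $2$ multiplying the entropy in Eq. (6) is therefore also optimal.

The joint operations behind Eqs. (5) and (6) need quantum memory, and they need not be free in a given resource theory. Our bounds count only copies. The following result, proved in Sec. 5, shows that a dimension-free cost requires such operations.

**Proposition 4.** *Let the dimension $d$ be even and let $c_-=1$. Suppose that a protocol measures one copy at a time, with arbitrary adaptive measurements and classical memory. If it has mean error at most $2/5$ whenever $\rho$ and $\sigma_-$ are pure, then $N>\sqrt d/4$.*

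On these instances, Eq. (5) gives $N=O(1)$.

***Applications.—*** Smoothing alone can save an exponential factor. If $p^-=q^{\otimes n}$, Eq. (1) scales as $2^{nH_{1/2}(q)}$. Taking $\mathcal B$ to be a typical set in Eq. (4) gives $2^{nH(q)+O(\sqrt n)}$ at fixed $c_-,\epsilon,\delta$, where $H$ is the Shannon entropy. This exponent is smaller unless $q$ is uniform on its support.

Next, consider the magic-state example of Ref. [4]. An otherwise noiseless $n$-qubit circuit acts on a pure input, and its $\ell$ $T$ gates are implemented with dephased magic states. Each injection applies a mixture of $T$ and $ZT$, so $\operatorname{rank}\sigma_+\le2^\ell$. Equation (5) then replaces the factor $2^{H_{1/2}(p^-)}$, which can be $2^n$, by $4^\ell$.

The gain in entropy is not universal. In the isotropic-state example of Ref. [4], $\sigma_-$ is nearly maximally mixed, and its quantum and measured entropies nearly coincide.

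***Conclusions.—*** We have determined the cost of weak distillation in terms of the negativity and a smoothed, rank-weighted entropy. The result improves the known single-copy bound and gives an exponential saving when joint operations are available. We do not know the optimal powers of $\epsilon$ and $\gamma$ in Theorem 2. It also remains open which resource theories allow the dimension-free cost to be reached with free operations.

---

# Supplemental Material

## List of symbols

| Symbol | Meaning |
|---|---|
| $c$ | the negativity $c_-$ |
| $\lVert\cdot\rVert_1,\ \lVert\cdot\rVert_2,\ \lVert\cdot\rVert$ | trace, Frobenius, and operator norms |
| $\mathrm{Poi}(\mu)$ | Poisson variable with mean $\mu$ |
| $\Phi(t)$ | $\sum_b\min\{cw_b,\ r_b\sqrt{cw_b/t}\}$ |

On vectors, $\|\cdot\|$ is the Euclidean norm. Symbols not defined here or in the main text are local to each proof.

Both upper bounds use two simple facts. First, $\frac12\|\sigma_+-\rho\|_1\le c$. If $c\le\epsilon$, one copy of $\sigma_+$ per sample therefore suffices, so we assume $c>\epsilon$ in Secs. 1–3. Second, for a nonzero $\hat\rho\ge0$ and a state $\omega$, the triangle inequality gives

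$$
\tfrac12\big\|\hat\rho/\operatorname{Tr}\hat\rho-\omega\big\|_1\le\|\hat\rho-\omega\|_1 . \tag{S1}
$$

## 1. Rejection sampling on a purifying register

### A. Random purification and coherent states

We identify a matrix $A$ with the vector $|A\rangle=\sum_{x,i}A_{xi}|x\rangle|i\rangle$ on a row register and a column register.

**Lemma 5** ([9, Lemma 2.11]; see also [10, Theorem 1.1]). *For all $j$ and $r\le d$, there is a channel that maps $(AA^\dagger)^{\otimes j}$ to $\mathbb E_U|AU\rangle\langle AU|^{\otimes j}$ for every $d\times r$ matrix $A$ with $\|A\|_2=1$. Here $U$ is a Haar-random $r\times r$ unitary.*

For a vector $v$, let $|\mathrm{coh}(v)\rangle=e^{-\|v\|^2/2}\bigoplus_jv^{\otimes j}/\sqrt{j!}$ be its coherent state in symmetric Fock space. We use four standard properties.

- The state $|\mathrm{coh}(v\oplus v')\rangle$ is naturally identified with $|\mathrm{coh}(v)\rangle|\mathrm{coh}(v')\rangle$.
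- A beam splitter maps $|\mathrm{coh}(\sqrt{t+t'}v)\rangle$ to $|\mathrm{coh}(\sqrt tv)\rangle|\mathrm{coh}(\sqrt{t'}v)\rangle$ and conserves particle number.
- Counting particles leaves $\mathrm{Poi}(\|v\|^2)$ copies of $v/\|v\|$.
- Heterodyne measurement returns $v+g$, where $g$ has independent standard complex Gaussian entries, $\mathbb E|g_i|^2=1$.

Haar measure is invariant under a global phase, and averaging over this phase removes coherence between particle numbers. Hence Lemma 5 implements the exact conversion

$$
\mathrm{Poi}(\|A\|_2^2)\text{ copies of }\frac{AA^\dagger}{\|A\|_2^2}\quad\longmapsto\quad\mathbb E_U|\mathrm{coh}(AU)\rangle\langle\mathrm{coh}(AU)| . \tag{S2}
$$

### B. Procedure

We may assume that $r_b$ is at most the size of block $b$. Let $t>0$ be such that $m=ct$ is an integer, and put $t'=t+4k$.

**Step 1: select blocks.** Measure the block label on $m$ copies of $\sigma_-$, obtaining counts $m_b$. Call $b$ *active* if $m_b\ge r_b^2$.

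**Step 2: purify.** Take $\mathrm{Poi}((t+t')c_\pm)$ copies of $\sigma_\pm$ and measure their block labels. The counts for different blocks and signs are independent Poisson variables. Since $c\sigma_-\le c_+\sigma_+$, both states in block $b$ have rank at most $r_b$.

Apply Eq. (S2) to each block and sign. This gives the states $|\mathrm{coh}(\sqrt{t+t'}M_b)\rangle$, where $M_b=[A_b,B_b]$ is a random matrix with $2r_b$ columns and

$$
A_bA_b^\dagger=c_+P_b\sigma_+P_b,\qquad B_bB_b^\dagger=cP_b\sigma_-P_b .
$$

We condition on the matrices $M_b$ from now on. Since $B_bB_b^\dagger\le A_bA_b^\dagger$, we have $B_b=A_bW_b^0$ for some $W^0_b$ with $\|W_b^0\|\le1$. In particular, $\operatorname{rank}M_b\le r_b$.

Split each state into a training part $|\mathrm{coh}(\sqrt tM_b)\rangle$ and a sampling part $|\mathrm{coh}(\sqrt{t'}M_b)\rangle$.

**Step 3: learn the acceptance ratio.** Count the particles in each training part and discard their row registers. This leaves a Poisson number of copies of a state on $\mathbb C^{2r_b}$ of rank at most $r_b$.

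Apply Eq. (S2) again, treating the new purifying register as the row register. The result is $|\mathrm{coh}(\sqrt tM'_b)\rangle$ for a random $r_b\times2r_b$ matrix with $M_b'^\dagger M_b'=M_b^\dagger M_b$. This is a form of the random dimension reduction of Ref. [11].

Heterodyne measurement now returns $\hat M_b=M'_b+G_b/\sqrt t$, where the $G_b$ are independent standard complex Gaussian matrices. For active $b$, choose

$$
W_b\in\operatorname*{arg\,min}_{\|W\|\le1}\Big\|\hat M_b\binom{W}{-I}\Big\|_2 .
$$

For inactive $b$, put $W_b=0$.

**Step 4: sample.** In the sampling parts, count the total number of particles in the $A$ modes and the total number in the $B$ modes. Discard the latter. This leaves $\mathrm{Poi}(t'c_+)$ copies of $c_+^{-1/2}\bigoplus_b|A_b\rangle$.

On each copy, measure $b$ and accept with the effect $(I-W_bW_b^\dagger)^T$ on the column register. Measure the row registers of the first $k$ accepted copies in the computational basis. Abort if fewer than $k$ are accepted.

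To enforce a fixed budget, we also abort if Step 2 requests more than $2\gamma(t+t')$ copies. Particle number is conserved until it is counted. This rule is therefore equivalent to running the procedure with no cap and aborting if the counts in Steps 3 and 4 sum to more than $2\gamma(t+t')$. We analyze this equivalent form.

## 2. Proof of Theorem 1

Condition on the $M_b$, the $W_b$, the counts, and which copies are accepted. The accepted systems are then independent copies of $\hat\rho/\operatorname{Tr}\hat\rho$, where

$$
\hat\rho=\bigoplus_bA_b(I-W_bW_b^\dagger)A_b^\dagger .
$$

Let $\tilde p$ be their outcome distribution. The state $\sum_bP_b\rho P_b$ has outcome distribution $p$. By Eq. (S1),

$$
d_{\rm tv}(p,\tilde p)\le\mathcal E:=\Big\|\hat\rho-\sum_bP_b\rho P_b\Big\|_1=\sum_b\|A_bW_bW_b^\dagger A_b^\dagger-B_bB_b^\dagger\|_1 .
$$

**Error in one block.** An inactive block contributes $cw_b$ to $\mathcal E$. For an active block, put

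$$
\zeta_b=\|A_bW_b-B_b\|_2=\Big\|M'_b\binom{W_b}{-I}\Big\|_2 .
$$

Every contraction $W$ satisfies $\|\binom{W}{-I}\|\le\sqrt2$, and $M_b'\binom{W^0_b}{-I}=0$. The minimality of $W_b$ therefore gives

$$
\zeta_b\le\Big\|\hat M_b\binom{W^0_b}{-I}\Big\|_2+\sqrt{2/t}\,\|G_b\|_2\le2\sqrt{2/t}\,\|G_b\|_2 .
$$

This block contributes at most $2\|B_b\|_2\zeta_b+\zeta_b^2$, and $\|B_b\|_2^2=cw_b$. With $\mu_b=mw_b$, we obtain

$$
t\mathcal E\le\sum_{\rm inactive}\mu_b+4\sqrt2\sum_{\rm active}\sqrt{\mu_b}\,\|G_b\|_2+8\sum_{\rm active}\|G_b\|_2^2 . \tag{S3}
$$

**Concentration.** An $L$-Lipschitz function of standard complex Gaussians exceeds its mean by more than $L\sqrt u$ with probability at most $e^{-u}$ [13]. Conditionally on Step 1, apply this to the two functions

$$
\sum_{\rm active}\sqrt{\mu_b}\,\|G_b\|_2\qquad\text{and}\qquad\Big(\sum_{\rm active}\|G_b\|_2^2\Big)^{1/2}.
$$

Their Lipschitz constants are at most $\sqrt m$ and $1$, and $\mathbb E\|G_b\|_2^2=2r_b^2$. With probability at least $1-2e^{-u}$, Eq. (S3) thus gives

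$$
t\mathcal E\le\sum_{\rm inactive}\mu_b+\sum_{\rm active}\big(8r_b\sqrt{\mu_b}+32r_b^2\big)+4\sqrt{2mu}+16u . \tag{S4}
$$

Let $\phi_b(x)=\min\{x,r_b\sqrt x\}$ and $\Delta_b=|m_b-\mu_b|$. The function $\phi_b$ is $1$-Lipschitz, and $\sum_b\phi_b(\mu_b)=t\Phi(t)$. For inactive $b$, we have $m_b=\phi_b(m_b)$, so $\mu_b\le\phi_b(\mu_b)+2\Delta_b$. For active $b$,

$$
r_b^2\le\phi_b(m_b)\le\phi_b(\mu_b)+\Delta_b,\qquad r_b\sqrt{\mu_b}\le\max\{r_b^2,\phi_b(\mu_b)\}\le\phi_b(\mu_b)+\Delta_b .
$$

The two sums in Eq. (S4) therefore total at most $40\big(t\Phi(t)+\sum_b\Delta_b\big)$.

Next, $\mathbb E\Delta_b\le\min\{2\mu_b,\sqrt{\mu_b}\}\le2\phi_b(\mu_b)$. Changing one outcome in Step 1 changes $\sum_b\Delta_b$ by at most $2$. By the bounded-differences inequality [13], $\sum_b\Delta_b\le2t\Phi(t)+\sqrt{2mu}$ with probability at least $1-e^{-u}$. Hence, for every $u>0$, with probability at least $1-3e^{-u}$,

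$$
\mathcal E\le120\,\Phi(t)+44\sqrt{2cu/t}+16u/t . \tag{S5}
$$

**Choice of parameters.** Put $\beta=\epsilon/1000$ and $u_0=\log(6/\delta)$. For a large absolute constant $C_1$, take

$$
m=\big\lceil C_1c^2(\Xi_\beta^2+u_0)/\epsilon^2\big\rceil,\qquad t=m/c .
$$

Equation (2) gives $\Phi(t)\le\beta+\Xi_\beta\sqrt{c/t}$. Since $c>\epsilon$, we also have $t\ge C_1u_0/\epsilon$. For $C_1$ large enough, Eq. (S5) at $u=u_0$ gives $\operatorname{Prob}(\mathcal E>\epsilon)\le\delta/2$. Integrating the same tail bound over $u$ gives $\mathbb E\mathcal E\le\epsilon/4$.

By Poisson Chernoff bounds, the budget is exceeded with probability at most $e^{-t/3}$. If $\mathcal E\le1/2$, the number of accepted copies is Poisson with mean $t'\operatorname{Tr}\hat\rho\ge t'/2\ge2k$. It is then less than $k$ with probability at most $e^{-t/16}$.

For large $C_1$, these two probabilities sum to at most $\min\{\delta,\epsilon\}/2$. This proves accuracy $(\epsilon,\delta)$. It also bounds the mean error by $2\mathbb E\mathcal E+\epsilon/2\le\epsilon$.

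The number of copies is at most $m+2\gamma(t+t')\le5\gamma t+8\gamma k$. Since $c>\epsilon$, the rounding of $m$ and one term $8\gamma$ are absorbed into the constant. This gives Eq. (3) and the bound for $k$ samples.

**Single outcomes.** When the blocks are single outcomes, $\hat M_x=[\hat A_x,\hat B_x]$ consists of two scalars. For active $x$, we have $|W_x|^2=\min\{1,|\hat B_x|^2/|\hat A_x|^2\}$.

For a standard complex Gaussian $g$, the variable $|z+g|^2$ has the law of a unit-scale Gamma variable with random shape $1+\mathrm{Poi}(|z|^2)$. We may therefore replace Steps 2–4 by the following classical procedure.

1. Measure $\mathrm{Poi}(tc_\pm)$ copies of $\sigma_\pm$, obtaining counts $N_x^\pm$.
2. For active $x$, draw independent Gamma variables $V_x^\pm$ with shapes $1+N_x^\pm$.
3. Measure $\mathrm{Poi}(t'c_+)$ further copies of $\sigma_+$. Accept an active outcome $x$ with probability $\max\{0,1-V_x^-/V_x^+\}$, and always accept an inactive one.

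The operator $\hat\rho$ has the same law as before, so the same analysis applies with the same budget. ∎

## 3. Proof of Theorem 2

Fix $\eta>0$. Put $\tau=c\sigma_-$, $f(x)=\sqrt{x^2+\eta^2}$, and $g(x)=f(x)-\eta\ge0$.

The geometric mean of positive definite matrices is $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. It is monotone in each argument, and it is the unique positive solution $K$ of $KA^{-1}K=B$ [14]. It also respects direct sums and satisfies $(aA)\#(bB)=\sqrt{ab}\,(A\#B)$.

### A. An ideal filter

**Lemma 6.** *The operator $\kappa=(f(\rho)+g(\tau))^{-1}\#f(\rho)$ satisfies $0<\kappa\le I$. If $\tau_i$ are the eigenvalues of $\tau$, then*

$$
\|c_+\kappa\sigma_+\kappa-\rho\|_1\le2\sum_i\min\{\tau_i,\sqrt{\eta\tau_i}\} .
$$

*Proof.* Monotonicity gives $\kappa\le f(\rho)^{-1}\#f(\rho)=I$. Put $Q=f(\rho)-\rho$, so that $0\le Q\le\eta I$. From $\kappa(f(\rho)+g(\tau))\kappa=f(\rho)$ and $c_+\sigma_+=\rho+\tau$, we get

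$$
c_+\kappa\sigma_+\kappa-\rho=(Q-\kappa Q\kappa)+\kappa(\tau-g(\tau))\kappa .
$$

For $x\ge0$, we have $0\le x-g(x)\le\min\{x,\eta\}$. The last term thus has trace norm at most $\sum_i\min\{\tau_i,\eta\}$.

The first term equals $(I-\kappa)Q+\kappa Q(I-\kappa)$, so its trace norm is at most $2\eta\operatorname{Tr}(I-\kappa)$. Using $f(\rho)\ge\eta I$,

$$
2\operatorname{Tr}(I-\kappa)\le-2\log\det\kappa=\log\det\big(I+g(\tau)^{1/2}f(\rho)^{-1}g(\tau)^{1/2}\big)\le\sum_i\log(1+\tau_i/\eta).
$$

The claim follows from $\log(1+x)\le\min\{x,\sqrt x\}$. ∎

### B. Implementing the filter with copies

Take a target register $0$ in the state $\sigma_+$, and a program consisting of $m$ copies of each of $\sigma_\pm$. As in density-matrix exponentiation [5,6], we represent the unknown states by sums of swaps:

$$
X_\pm=\frac{c_\pm}{m}\sum_{j\text{ holding }\sigma_\pm}\mathrm{SWAP}_{0j},\qquad X=X_+-X_-,\qquad Y=X_- .
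$$

The sums run over program registers. Define

$$
F=f(X),\qquad D=f(X)+g(Y),\qquad K=D^{-1}\#F .
$$

The operator $K$ does not depend on the states, and $0<K\le I$ because $D\ge F$. One trial applies a measurement whose accepting Kraus operator is $K$, and keeps register $0$. Let $\hat\rho/c_+$ be the unnormalized accepted state.

**Lemma 7.** *If $\xi=\gamma/(\eta\sqrt m)\le1/12$, then $\|\hat\rho-c_+\kappa\sigma_+\kappa\|_1\le279\,c_+\xi^2$.*

*Proof.* For the analysis, let $\Omega$ be the projector onto a purification of the program. Put $P=I\otimes\Omega$ and $P^\perp=I-P$.

Averaging $\mathrm{SWAP}_{0j}$ over register $j$ gives that register's state $\sigma_j$ as an operator on register $0$. Hence $PXP=\rho\otimes\Omega$ and $PYP=\tau\otimes\Omega$. The program registers are independent and $\mathrm{SWAP}^2=I$, so

$$
PX^2P-(PXP)^2=\frac1m\sum_\pm c_\pm^2(I-\sigma_\pm^2)\otimes\Omega .
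$$

It follows that $\|P^\perp XP\|\le\gamma/\sqrt m=\xi\eta$. The same bound holds for $Y$.

Let $X_0=PXP+P^\perp XP^\perp$, and define $Y_0$ likewise. Construct $F_0,D_0,K_0$ from $X_0,Y_0$ as above. These operators commute with $P$. Moreover, $0<K_0\le I$ and $PK_0P=\kappa\otimes\Omega$.

For a vector $v$, put $a=\|(X_0+i\eta)Pv\|$ and $b=\|(X_0+i\eta)P^\perp v\|$. Then $a\ge\eta\|Pv\|$ and $b\ge\eta\|P^\perp v\|$. The norm of $P(X+i\eta)v$ is therefore within $\xi b$ of $a$, and that of $P^\perp(X+i\eta)v$ is within $\xi a$ of $b$. Thus

$$
\big|\,\|(X+i\eta)v\|^2-a^2-b^2\big|\le4\xi ab+\xi^2(a^2+b^2).
$$

For $s>0$, define $R=(2\xi s+\xi^2)P+(2\xi/s+\xi^2)P^\perp$. Since $2ab\le sa^2+b^2/s$, we obtain

$$
(I-R)(X_0^2+\eta^2)\le X^2+\eta^2\le(I+R)(X_0^2+\eta^2).
$$

Suppose that $R\le I/4$. Operator monotonicity of the square root gives $(I-R)F_0\le F\le(I+R)F_0$. The same relation holds between $f(Y)$ and $f(Y_0)$. Since $f(X_0)+f(Y_0)\le2D_0$, it follows that $(I-2R)D_0\le D\le(I+2R)D_0$. Monotonicity of the geometric mean now yields

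$$
\Big(\frac{I-R}{I+2R}\Big)^{1/2}K_0\le K\le\Big(\frac{I+R}{I-2R}\Big)^{1/2}K_0 .
$$

For $R\le I/4$, this implies $-3R\le K-K_0\le3R$.

Both $s=1$ and $s=16\xi$ give $R\le I/4$. The first choice shows that $\|P^\perp KP\|\le\|K-K_0\|\le9\xi$. The second shows that $PKP=\kappa'\otimes\Omega$ with $\|\kappa'-\kappa\|\le99\xi^2$.

The cross terms between $P$ and $P^\perp$ vanish when the purified program is traced out. Hence $\hat\rho$ equals $c_+\kappa'\sigma_+\kappa'$ plus a positive operator of trace at most $81c_+\xi^2$. Replacing $\kappa'$ by $\kappa$ costs at most $198c_+\xi^2$ in trace norm. ∎

To finish the proof, put $S=S^{\epsilon/8}_{1/2}(\sigma_-)$ and choose

$$
\eta=\frac{\epsilon^2}{64\,c\,2^S},\qquad m=\Big\lceil\frac{558\,c_+\gamma^2}{\eta^2\epsilon}\Big\rceil .
$$

The bound in Lemma 6 is at most $\epsilon/4+2\sqrt{\eta c2^S}=\epsilon/2$. We have $\xi\le1/12$, and the bound in Lemma 7 is also at most $\epsilon/2$. Therefore $\|\hat\rho-\rho\|_1\le\epsilon$.

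By Eq. (S1), the accepted state is within trace distance $\epsilon$ of $\rho$. A trial accepts with probability at least $1/(2c_+)$, so $\lceil2c_+\log(1/\delta)\rceil$ independent trials suffice. Each uses $2m+1$ copies. Since $c>\epsilon$ implies $2^S\ge7/8$, the roundings affect only the constant in Eq. (6). ∎

## 4. Proof of Theorem 3

We first convert a sampler into a channel that prepares $\rho$, and then bound the accuracy of every such channel.

Let $V=\bigoplus_b\mathbb C^{r_b}$. A *small instance* is a decomposition on $V$ in which $\sigma_\pm$ are block diagonal and $\sigma_-$ has block weights $w_b$. Any protocol with at most $N$ copies, adaptive or not, can be viewed as a measurement on $\sigma_+^{\otimes N}\otimes\sigma_-^{\otimes N}$.

### A. From samples to states

**Lemma 8.** *Under the hypotheses of Theorem 3, there is a channel $\mathcal C$ with output space $V\oplus\mathbb C|{\perp}\rangle$ such that every small instance satisfies*

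$$
\tfrac12\big\|\mathcal C(\sigma_+^{\otimes N}\otimes\sigma_-^{\otimes N})-\rho\big\|_1\le2\epsilon .
$$

The proof uses random tags and phases, a device familiar from quantum cryptography (see, e.g., Ref. [15]).

*Proof.* In the first case of Theorem 3, small instances are diagonal, so it suffices to output $|x\rangle\langle x|$ on outcome $x$, and $\perp$ on an abort.

In the second case, put $m=2N$ and $L=\lceil8N^2/\epsilon^2\rceil$. Block $b$ has $d_b\ge2r_bL/\epsilon$ outcomes. Let $y$ range over the standard basis of $V$. Choose a uniformly random injection $f$ that sends each pair $(y,\ell)$, with $1\le\ell\le L$, to an outcome in the block of $y$. With independent uniform phases $\vartheta(y,\ell)$, define the isometry

$$
J|y\rangle=L^{-1/2}\sum_\ell e^{i\vartheta(y,\ell)}|f(y,\ell)\rangle .
$$

The states $J\sigma_\pm J^\dagger$ have the required profile. Run the sampler on them. Decode an outcome $f(y,\ell)$ as $y$, and anything else as $\perp$. The decoded law is within $\epsilon$ of $\langle y|\rho|y\rangle$.

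The map $J^{\otimes m}$ appends a uniform superposition of $m$ tags $\ell$, and then applies the phases and $f$. Replace this superposition by the uniform superposition over distinct tags. This changes the state by at most $m/\sqrt{2L}\le\epsilon/2$ in trace distance.

Let $U_\pi$ permute the $m$ registers. Before the phases and $f$ are applied, an input vector $\psi$ has become

$$
\binom Lm^{-1/2}\sum_{\ell_1<\dots<\ell_m}\ \sum_{y_1,\dots,y_m}\frac1{\sqrt{m!}}\sum_\pi\langle y_1\dots y_m|U_\pi^\dagger|\psi\rangle\;U_\pi|(y_1,\ell_1),\dots,(y_m,\ell_m)\rangle .
$$

Averaging over the phases removes all cross terms between different sets $\{(y_j,\ell_j)\}_j$. Given such a set, the labels $x_j=f(y_j,\ell_j)$ are uniformly random distinct outcomes in the blocks of the $y_j$. The experiment is therefore equivalent to the following one.

1. Apply the isometry $\psi\mapsto(m!)^{-1/2}\sum_\pi U_\pi^\dagger\psi\otimes|\pi\rangle$.
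2. Measure the $V$ registers, obtaining $y_1,\dots,y_m$.
3. Draw distinct uniform labels $x_j$ from the corresponding blocks.
4. Apply the isometry $|\pi\rangle\mapsto U_\pi|x_1,\dots,x_m\rangle$, and run the sampler on its output.

An outcome $x_j$ is decoded as $y_j$. Any other outcome lies in the range of $f$ with conditional probability at most $\max_br_bL/d_b\le\epsilon/2$. Decoding all other outcomes as $\perp$ therefore gives total error at most $2\epsilon$.

Steps 3 and 4 use only the block labels of the $y_j$. Define $\mathcal C$ by measuring only these labels in Step 2. On outcome $x_j$, it returns the $j$th $V$ register, and otherwise it returns $\perp$. On every small instance, measuring its output in the standard basis has error at most $2\epsilon$.

Finally, $\mathcal C$ has block-diagonal outputs. It is covariant under block-diagonal unitaries $U$, because $U^{\otimes m}$ commutes with the permutations and with the block measurements. Given a small instance, choose $U$ to diagonalize the difference between the output and $\rho$. For the rotated instance, the measured error equals the trace distance of the original instance. ∎

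### B. A family of hard instances

Put $t=N/c_+$ and $s_0=1/256$. In the rest of this section, $b$ ranges over blocks with $w_b>0$. Define

$$
a_b=\sqrt{\frac{cw_b}{r_b}},\qquad s_b=\frac{s_0\min\{1,\ r_b/\sqrt{cw_bt}\}}{\max\{1,\Phi(t)\}},\qquad\alpha_b=cw_bs_b .
$$

Then $\alpha:=\sum_b\alpha_b=s_0\min\{1,\Phi(t)\}$. Our goal is to prove $\alpha=O(\epsilon)$.

Consider the complex $r_b\times r_b$ matrices

$$
A_b=a_b\big((1+s_b)I+s_bY_b\big),\qquad\|Y_b\|\le1 .
$$

They satisfy $a_b^2I\le A_bA_b^\dagger\le a_b^2(1+8s_b)I$. Let $|*\rangle$ be a unit vector in a block of zero weight. Set $Z=1-8\alpha+\sum_b\|A_b\|_2^2$ and

$$
\sigma_+=\frac1Z\Big(\bigoplus_bA_bA_b^\dagger\oplus(1-8\alpha)|*\rangle\langle*|\Big),\qquad\sigma_-=\bigoplus_b\frac{w_b}{r_b}I .
$$

We have $c_+/2\le c_+-8\alpha\le Z\le c_+$. Block $b$ of $(Z/c_+)\rho$ is

$$
T_b=A_bA_b^\dagger-\frac{Z}{c_+}a_b^2I\ge0,\qquad\text{with}\qquad\operatorname{Tr}T_b\le8\alpha_b+8\alpha w_b . \tag{S6}
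$$

These are therefore valid small instances.

Let $\Gamma_b$ be block $b$ of the output of $\mathcal C$, multiplied by $Z/c_+$, and put $E_b=\Gamma_b-T_b$. Throughout the family, Lemma 8 gives

$$
\sum_b\|E_b\|_1\le4\epsilon . \tag{S7}
$$

### C. A differential inequality for channels

Fix a block and suppress its index. Let $\partial_{ij}=\partial/\partial A_{ij}$ and $\bar\partial_{ij}=\partial/\partial\bar A_{ij}$ be the Wirtinger derivatives. For a matrix-valued function $\Gamma$, define

$$
\mathcal D_1\Gamma=\sum_{i,j}\partial_{ij}\Gamma_{ij},\qquad\mathcal D_2\Gamma=\sum_{i,j,l}\bar\partial_{lj}\partial_{ij}\Gamma_{il} .
$$

The next lemma adapts the standard curvature computation for a Gram matrix of holomorphic vectors.

**Lemma 9.** *For every real $\mu$, the output block $\Gamma$ satisfies*

$$
2\mu\operatorname{Re}\mathcal D_1\Gamma\le\mathcal D_2\Gamma+(\mu^2+2tr)\operatorname{Tr}\Gamma . \tag{S8}
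$$

*Proof.* The state $\sigma_-$ is fixed, so its copies can be absorbed into the channel. The operator $Z\sigma_+$ has a purification that is affine in the entries of $A$. Apply a Stinespring isometry of the channel to $N$ copies of this purification. We get

$$
\Gamma_{il}=h\langle F_l,F_i\rangle,\qquad h=Z^{1-N}/c_+ ,
$$

where the vectors $F_i$ are holomorphic polynomials in $A$. The inner product is linear in its second argument.

Put $\varphi=-\log h$ and $v_j=\sum_i\big(\partial_{ij}F_i-(\partial_{ij}\varphi)F_i\big)$. Differentiating gives

$$
\mathcal D_1\Gamma=h\sum_j\langle F_j,v_j\rangle,\qquad\mathcal D_2\Gamma=h\sum_j\|v_j\|^2-\sum_{i,j,l}(\bar\partial_{lj}\partial_{ij}\varphi)\Gamma_{il} .
$$

Since $\Gamma\ge0$ and $Z\ge c_+/2$, the last sum equals

$$
(N-1)\Big(\frac{r\operatorname{Tr}\Gamma}{Z}-\frac{\operatorname{Tr}(A^\dagger\Gamma A)}{Z^2}\Big)\le2tr\operatorname{Tr}\Gamma .
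$$

Expanding $h\sum_j\|v_j-\mu F_j\|^2\ge0$ proves the claim. ∎

For the target $T$, direct differentiation gives

$$
\operatorname{Re}\mathcal D_1T=\Big(r-\frac{a^2}{c_+}\Big)\operatorname{Re}\operatorname{Tr}A\ge\frac{r^2a}{2},\qquad\mathcal D_2T=r^3-\frac{r^2a^2}{c_+}\le r^3 . \tag{S9}
$$

Here we used $\operatorname{Re}\operatorname{Tr}A\ge ra$ and the hypothesis $cw_b\le c_+r_b^2/2$.

### D. Averaging over the family

Equation (S7) controls $E_b$ but not its derivatives. As in the van Trees inequality [16], we move the derivatives onto a prior.

**Lemma 10.** *There are probability densities $\pi$ and $\nu$ on $\mathbb C^{r\times r}$, supported on $\{\|Y\|\le1\}$, such that $\pi$ is Lipschitz and, almost everywhere,*

$$
\pi\le2\nu,\qquad\|\nabla\pi\|\le258\,r\,\nu .
$$

*Here $\nabla\pi$ is the matrix with entries $\partial\pi/\partial Y_{ij}$.*

*Proof.* Let $q(Y)\propto e^{-128r\|Y\|_2^2}$ be a Gaussian density. A real standard Gaussian $r\times r$ matrix has expected norm at most $2\sqrt r$ [17]. Applying this to the real and imaginary parts gives $\mathbb E_q\|Y\|\le1/4$. Hence $\|Y\|\le1/2$ with probability at least $1/2$.

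Put $\chi(Y)=\min\{1,\max\{0,2-2\|Y\|\}\}$ and $\pi=q\chi/z$, where the normalization satisfies $z\ge1/2$. Let $\nu$ be $q$ conditioned on $\|Y\|\le1$. Then $\pi\le2\nu$.

The function $\chi$ is $2$-Lipschitz in Frobenius norm, so its Wirtinger gradient has norm at most $1$. The second bound follows from $\nabla\pi=(\nabla\chi-128r\chi\bar Y)q/z$. ∎

Write $Y_b=(Y_b'+Y_b'')/2$. Let $\epsilon_b$ be the mean of $\|E_b\|_1$ when all the matrices $Y',Y''$, in all blocks, are independent with their respective densities $\nu$. By Eq. (S7), $\sum_b\epsilon_b\le4\epsilon$.

Let $\mathbb E_b$ denote the same average, except that the two matrices of block $b$ have density $\pi$. Fix the other blocks, and integrate by parts once in $Y'$ and, for $\mathcal D_2$, once more in $Y''$. This gives

$$
\iint\pi(Y')\pi(Y'')\,\mathcal D_1E=-\frac{2}{as}\iint\pi(Y'')\sum_{i,j}\big(\nabla\pi(Y')\big)_{ij}E_{ij},
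$$

$$
\iint\pi(Y')\pi(Y'')\,\mathcal D_2E=\frac{4}{(as)^2}\iint\sum_{i,l}\big(\nabla\pi(Y')\nabla\pi(Y'')^\dagger\big)_{il}E_{il} .
$$

Now apply Lemma 10 and the inequality $|\sum_{i,j}Q_{ij}E_{ij}|\le\|Q\|\,\|E\|_1$, and average over the other blocks. With absolute implied constants,

$$
|\mathbb E_b\operatorname{Tr}E|+\frac{as}{r}|\mathbb E_b\mathcal D_1E|+\Big(\frac{as}{r}\Big)^2|\mathbb E_b\mathcal D_2E|=O(\epsilon_b). \tag{S10}
$$

Take $\mu=\theta r/(as)$ in Eq. (S8), with $\theta=1/32$. Multiply by $(as/r)^2$ and apply $\mathbb E_b$. The definitions give $ra^2s=\alpha_b$, $s\le s_0$, and $2tr(as/r)^2\le2s_0^2$. Substituting $\Gamma=T+E$ and using Eqs. (S6), (S9), and (S10), we obtain

$$
\theta\alpha_b\le s_0\alpha_b+(\theta^2+2s_0^2)(8\alpha_b+8\alpha w_b)+O(\epsilon_b).
$$

Sum over $b$. Since $\theta-s_0-16(\theta^2+2s_0^2)>1/128$, we conclude that $\alpha=O(\epsilon)$. That is, $\min\{1,\Phi(t)\}\le C_2\epsilon$ for an absolute constant $C_2\ge1$.

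If $\epsilon<1/C_2$, this forces $\Phi(t)\le C_2\epsilon$. Let $\mathcal B$ be the set of blocks in which the second term attains the minimum defining $\Phi(t)$. Then

$$
c\sum_{b\notin\mathcal B}w_b\le C_2\epsilon,\qquad\sqrt{c/t}\sum_{b\in\mathcal B}r_b\sqrt{w_b}\le C_2\epsilon .
$$

Hence $N=c_+t\ge c\,c_+\Xi_{C_2\epsilon}^2/(C_2\epsilon)^2$. Since $c_+\ge\gamma/2$ and $\Xi_\beta$ is nonincreasing in $\beta$, Eq. (7) holds with $C=2C_2^2$. ∎

## 5. Proof of Proposition 4

We use the one-sided likelihood bound for Haar-random states from Ref. [18].

Choose a uniformly random set $S$ of $D=d/2$ outcomes. Let $\sigma_-$ and $\rho$ be independent Haar-random pure states supported on $S$ and on its complement, respectively. Put $\sigma_+=(\rho+\sigma_-)/2$. The target gives $S$ probability zero, so the mean error is at least the probability that the protocol returns an element of $S$. We may assume that it never aborts, since replacing an abort by a fixed outcome cannot increase the mean error.

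Refine all measurements to rank one. For a Haar-random unit vector $\psi$ in the range of a rank-$D$ projector $\Pi$, and any vectors $v_1,\dots,v_j$,

$$
\mathbb E\prod_{i=1}^j|\langle v_i|\psi\rangle|^2=\frac{\operatorname{per}\big(\langle v_i|\Pi|v_l\rangle\big)_{i,l}}{D(D+1)\cdots(D+j-1)}\ge e^{-j^2/d}\prod_{i=1}^j\frac{\langle v_i|\Pi|v_i\rangle}{D}.
$$

The inequality uses the fact that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries [19].

Fix $S$ and a transcript. In the probability of this transcript, expand each factor $\sigma_+$ into its two terms, and apply the bound to each of the two Haar states. The averaged probability is at least $e^{-N^2/d}$ times its value when $\sigma_+=I/d$ and $\sigma_-$ is maximally mixed on $S$.

This comparison experiment can be simulated from $N$ uniform samples of $S$. Given those samples, every outcome belongs to $S$ with conditional probability at least $1/2-N/d$. Some instance therefore has mean error at least

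$$
e^{-N^2/d}\Big(\frac12-\frac Nd\Big).
$$

If $N\le\sqrt d/4$, then $N/d\le N^2/d\le1/16$. The mean error is then at least $\frac7{16}e^{-1/16}>\frac25$. ∎
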